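\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\gw}{\mathrm{GW}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Any Nondecreasing Convergence Curve is Possible for the Gromov-Wasserstein Moment-SOS Hierarchy}
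\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The moment sum-of-squares (SOS) hierarchy of Tran, Nguyen and Soh attaches to two compact metric measure spaces a nondecreasing sequence of lower bounds that converges to their Gromov-Wasserstein (GW) distance. We ask which sequences arise in this way, and we show that all of them do. For any exponents $p,q$, every bounded nondecreasing sequence of non-negative reals is exactly the sequence of values of the hierarchy on some pair of compact spaces. The diameters of these spaces are as small as the limit permits, up to an absolute constant. The statement becomes false if the semidefinite constraint is dropped.

The main ingredient is an all-or-nothing phenomenon at every level. For each $t\ge2$ we construct two graphs that level $t-1$ regards as isomorphic, while level $t$ certifies that every coupling mismatches almost half of all vertex pairs. The certificate is the entropy of a transfer matrix of width $t$.
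\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by the cheapest way of turning one into the other. This presupposes a price for moving mass from the first space to the second. When the two spaces are unrelated there is no such price, and the Gromov-Wasserstein (GW) distance \cite{Mem11,Stu23} compares the distances within each space instead.

Throughout, a {\em metric measure space} $\bbX=(\cX,d_{\cX},\mu)$ is a compact metric space with a Borel probability measure. Let $\bbY=(\cY,d_{\cY},\nu)$ be a second one, and fix $p,q\in[1,\infty)$. For points $z_i=(x_i,y_i)$ of $\cX\times\cY$ put
\[
c(z_1,z_2):=|d_{\cX}(x_1,x_2)^q-d_{\cY}(y_1,y_2)^q|^p .
\]
Then $\gw_{p,q}(\bbX,\bbY)^p$ is the infimum of $\iint c\,d\pi\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

\subsection{The Moment-SOS hierarchy}

The GW problem is non-convex. Semidefinite relaxations for finite spaces were proposed in \cite{CNKS24,TNS25a}, and Tran, Nguyen and Soh \cite{TNS25b} extended them to compact spaces as follows. Let $\Pi_r(\mu,\nu)$ be the set of laws $\bP$ of random tuples $(z_1,\dots,z_{2r})\in(\cX\times\cY)^{2r}$ with three properties.
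\begin{description}
\item[(Sym)] The law is invariant under permutations of $z_1,\dots,z_{2r}$.
\item[(Mar)] The point $x_1$ has law $\mu$ and is independent of $(z_2,\dots,z_{2r})$. The point $y_1$ has law $\nu$ and is independent of $(z_2,\dots,z_{2r})$.
\item[(PSD+)] For $0\le s\le r$ and all bounded measurable $f$ and $g$ with $g\ge0$,
\[
\int f(z_1,\dots,z_s)\,f(z_{s+1},\dots,z_{2s})\,g(z_{2s+1},\dots,z_{2r})\,d\bP\ge0 .
\]
\end{description}
We call $\bP$ a {\em pseudo-coupling} of level $r$. The $r$-th value of the hierarchy is
\[
\gw^{(r)}_{p,q}(\bbX,\bbY):=\inf_{\bP\in\Pi_r(\mu,\nu)}\Big(\int c(z_1,z_2)\,d\bP\Big)^{1/p}.
\]
These values are nondecreasing in $r$, and it is proved in \cite{TNS25b} that they converge to $\gw_{p,q}(\bbX,\bbY)$. We call the sequence the {\em convergence curve} of the pair.

\subsection{Our contributions}

What else is true of a convergence curve? One might hope that the gain from one more level becomes small as $r$ grows, or that a long plateau means that the limit is near. We prove that nothing else is true. Every bounded nondecreasing sequence of non-negative reals is a convergence curve, with equality at every level (Theorem \ref{thm:main}). In particular, convergence can be arbitrarily slow, it can occur for the first time at any given level, and it can be interrupted by plateaus of any lengths at any heights.

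This freedom comes from the constraint (PSD+). Without it, the optimal cost increases by at most $2/(r+1)$ from level $r$ to level $r+1$ on spaces of diameter at most one (Proposition \ref{prop:lp}). With it, a single level can do all the work. For every $t\ge2$ we find two graphs for which level $t-1$ reports no distortion, while level $t$ shows that every coupling mismatches almost half of the vertex pairs (Theorem \ref{thm:jump}).

{\bf Related work.} The form of our main result is that of Bernstein's lethargy theorem \cite{Ber38} and of the theorem of Greenbaum, Pt\'ak and Strako\v{s} on GMRES \cite{GPS96}, whose title we adapt. For SOS hierarchies there is a large literature on rates \cite{LS24}, and there are examples in which finite convergence is arbitrarily delayed \cite{HLM24}. We know of no earlier description of all the convergence curves of such a hierarchy.

The closest results concern graph isomorphism. Variants of the graphs of Cai, F\"urer and Immerman \cite{CFI92} fool linearly many levels of the Lasserre hierarchy \cite{OWWZ14,SSC14}. Roberson and Seppelt \cite{RS24} characterize the pairs of graphs that each level distinguishes, and their results imply that consecutive levels differ. Following \cite{DGNN26}, Pikhurko and Verbitsky \cite{PV26} construct $n$-vertex graphs that are equivalent under Weisfeiler-Leman refinement of any given dimension $o(\log n)$, yet disagree on a fraction $1/2-o(1)$ of the pairs under every relabelling. Thus the existence of indistinguishable graphs at almost maximal distance is known, and we do not improve on their size. What Theorem \ref{thm:jump} adds is that this whole distance is certified at the very next level. That sharp threshold is what allows us to prescribe a curve.

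Several of our tools are borrowed. We use a variant of the construction in \cite{CFI92}, and the pseudo-expectations of Grigoriev and Schoenebeck \cite{Gri01,Sch08}. Our spectral bound is a higher-level form of the eigenvalue bound for quadratic assignment \cite{HW53,FBR87}. It is guided by the view of semidefinite solutions as completely positive maps \cite{MRV24,RS24}. Separating tensor powers by the entropy of their singular values is an idea from entanglement theory \cite{BBPS96}.

\subsection{Notation and Outline}

Graphs are finite and simple. We identify a graph $A$ with its vertex set and give it the uniform probability measure, so that $\Pi_r(A,B)$ and $L^2(A^t)$ make sense. We put $k_A(a,a')=-1$ if $a,a'$ are adjacent, and $k_A(a,a')=1$ otherwise. The sum of two sets is their symmetric difference. For a sign vector $\sigma$ and a set $S$ of indices, $\sigma_S:=\prod_{e\in S}\sigma_e$.

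Section \ref{sec:curves} states the main result and collects basic facts. Section \ref{sec:spectral} proves the spectral bound, and Section \ref{sec:graphs} constructs the graphs. Section \ref{sec:assembly} combines one pair of graphs for each level into a single pair of compact spaces.

\section{Convergence Curves}\label{sec:curves}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty)$, and let $0\le\alpha_1\le\alpha_2\le\cdots$ be a sequence with finite limit $\alpha$. There are compact metric measure spaces $\bbX$ and $\bbY$ such that
\[
\gw^{(r)}_{p,q}(\bbX,\bbY)=\alpha_r\quad\text{for all } r\ge1,\qquad\text{and}\qquad \gw_{p,q}(\bbX,\bbY)=\alpha .
\]
Both have diameter at most $(25000\,\alpha)^{1/q}$. They are finite if the sequence is eventually constant.
\end{theorem}

One of the two diameters must be at least $\alpha^{1/q}$, so the bound is optimal up to the constant. For comparison, let $\lp^{(r)}$ be the infimum of $\int c\,d\bP$ subject only to (Sym) and (Mar).

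\begin{proposition}\label{prop:lp}
One has $\lp^{(r+1)}-\lp^{(r)}\le 2\|c\|_\infty/(r+1)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
Take a feasible tuple of length $2r$, append two independent points with law $\mu\otimes\nu$, and permute the result uniformly at random. The new tuple satisfies (Sym) and (Mar). The probability that one of its first two entries is an appended point is at most $2/(r+1)$.
\end{proof}

For instance, a sequence that increases by $j^{-2}$ at level $2^j$ for every $j\ge1$ cannot be of the form $(\lp^{(r)})_r$, whatever the diameters.

\subsection{Working with pseudo-couplings}

The definition of $\Pi_r$ does not involve the metrics, and we use it on standard Borel probability spaces. If $\pi$ is a coupling, then $\pi^{\otimes2r}\in\Pi_r$.

\begin{lemma}\label{lem:closure}
The marginals of a pseudo-coupling on fewer points are pseudo-couplings of the corresponding lower levels. Pseudo-couplings of level $r$ are preserved by push-forward under a pair of measurable maps $\cX\to\cX'$, $\cY\to\cY'$. If $\bP_i\in\Pi_r(\mu_i,\nu_i)$ for countably many $i$, then $\bigotimes_i\bP_i\in\Pi_r(\bigotimes_i\mu_i,\bigotimes_i\nu_i)$.
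\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Only (PSD+) for products needs an argument. On finite spaces it says that fixing $z_{2s+1},\dots,z_{2r}$ leaves a positive semidefinite matrix, and tensor products preserve this. Hence (PSD+) holds for $f$ and $g$ that factor through finite partitions of finitely many factors. By martingale convergence, general $f$ and $g\ge0$ are bounded almost sure limits of such functions.
\end{proof}

Suppose now that $\cX$ and $\cY$ are finite. Introduce a variable $\pi_z$ for each $z\in\cX\times\cY$, and write $\pi(Z)=\sum_{z\in Z}\pi_z$. The {\em Riesz functional} of $\bP\in\Pi_r(\mu,\nu)$ is the linear functional $\pE$ on polynomials of degree at most $2r$ given by
\[
\pE[\pi_{z_1}\cdots\pi_{z_d}]:=\bP(\text{the first $d$ entries are } z_1,\dots,z_d).
\]
By (Mar), we may use the equations $\pi(\{x\}\times\cY)=\mu(x)$ and $\pi(\cX\times\{y\})=\nu(y)$ under $\pE$. Call an affine form {\em positive} if, modulo these equations, it is a non-negative combination of the variables. Examples are $\pi(Z)$ and $\mu(X)-\pi(X\times Y)$. After homogenizing $f$ by means of $\pi(\cX\times\cY)=1$, the constraint (PSD+) gives
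\begin{equation}\label{eq:pos}
\pE[\,l_1\cdots l_d\,f^2\,]\ge0\qquad\text{if $l_1,\dots,l_d$ are positive and } d+2\deg f\le2r .
\end{equation}
Each use of the Cauchy-Schwarz inequality under $\pE$ below refers to a bilinear form that is positive semidefinite by \eqref{eq:pos}.

\section{A Spectral Bound at Each Level}\label{sec:spectral}

Fix $t\ge2$. The {\em transfer matrix} of a graph $A$ is the integral operator on $L^2(A^t)$ with kernel
\[
M_A(\ba,\ba'):=\prod_{j\in\ZZ_t}k_A(a_j,a'_j)\,k_A(a'_j,a_{j+1}).
\]
Let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its singular values, padded with zeros. The kernel takes values $\pm1$, so $\sum_j\lambda_j(A)^2=1$. We define the {\em entropy} and the {\em overlap} by
\[
H_t(A):=-\sum_j\lambda_j(A)^2\log\lambda_j(A)^2,\qquad \ov_t(A,B):=\sum_j\lambda_j(A)\lambda_j(B).
\]

We show that level $t$ cannot correlate two graphs of small overlap. The graphs will later sit inside larger spaces, so we need a bound that is proportional to the mass actually sent from one to the other.

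Let $\cX,\cY$ be finite. An {\em $(A,B)$-block} of mass $m>0$ consists of disjoint sets $X_a\subset\cX$ $(a\in A)$ of measure $m/|A|$ and disjoint sets $Y_b\subset\cY$ $(b\in B)$ of measure $m/|B|$. We associate to it the linear forms $S(a,b):=\pi(X_a\times Y_b)/m$ and $|S|:=\sum_{a,b}S(a,b)$. The following forms are then positive:
\begin{equation}\label{eq:sub}
S(a,b),\qquad \frac1{|A|}-\sum_bS(a,b),\qquad \frac1{|B|}-\sum_aS(a,b),\qquad 1-|S| .
\end{equation}

\begin{proposition}\label{prop:spectral}
Let $A,B$ be vertex-transitive graphs, let $\bP\in\Pi_t(\mu,\nu)$, and let $S_1,S_2$ be the forms of two $(A,B)$-blocks. Put $\theta_i:=\pE|S_i|$, $\theta:=\max(\theta_1,\theta_2)$, and
\[
\rho:=\pE\sum_{a,b,a',b'}S_1(a,b)\,k_A(a,a')\,k_B(b,b')\,S_2(a',b').
\]
Then $|\rho|\le\theta\cdot\ov_t(A,B)^{1/(4t-4)}$.
\end{proposition}

In the proof, $z$ ranges over $A\times B$. Let $F:=k_A\otimes k_B$, let $D_i$ be the diagonal matrix with entries $S_i(z)$, and put
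\[
\gamma_j:=\pE\,\tr\big[(D_1FD_2F)^j\big],\qquad 1\le j\le t .
\]
We may assume $\rho\ne0$. Note that $|\rho|\le\pE[|S_1||S_2|]=\gamma_1\le\theta$. The proposition follows at once from the next two lemmas.

\begin{lemma}\label{lem:lower}
One has $\gamma_t\ge\theta\,(\rho/\theta)^{4t-4}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $u(z):=\sum_{z'}F(z,z')S_2(z')$, so that $\rho=\pE\sum_zS_1(z)u(z)$. Two applications of Cauchy-Schwarz, in degrees three and four, give
\[
\rho^2\le\theta_1\,\pE\sum_zS_1(z)u(z)^2=\theta_1\,\pE\sum_{z',z''}S_2(z')S_2(z'')\,(FD_1F)(z',z'')\le\theta_1\big(\pE[|S_2|^2]\,\gamma_2\big)^{1/2}.
\]
Since $\pE[|S_2|^2]\le\theta$, we obtain $\gamma_2\ge\theta(\rho/\theta)^4$.

Next let $W_1=F$, $W_2=FD_2F$, $W_3=FD_2FD_1F$, and so on. The entries of $W_j$ have degree $j-1$. Fix $2\le j\le t-1$, and take $i=2$ if $j$ is even and $i=1$ if $j$ is odd. The form
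\[
\langle W,W'\rangle:=\pE\sum_{z,z'}S_1(z)S_i(z')\,W(z,z')\,W'(z,z')
\]
is positive semidefinite on matrices whose entries have degree at most $t-1$. The squared norms of $W_{j-1}$ and $W_{j+1}$ are $\gamma_{j-1}$ and $\gamma_{j+1}$, and their inner product is $\gamma_j$. Hence $\gamma_j^2\le\gamma_{j-1}\gamma_{j+1}$. It follows that $\gamma_t\ge\gamma_2(\gamma_2/\gamma_1)^{t-2}$, and we conclude using $\gamma_1\le\theta$.
\end{proof}

\begin{lemma}\label{lem:upper}
One has $\gamma_t\le\theta\cdot\ov_t(A,B)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Relabel both blocks by the same uniformly random element of $\mathrm{Aut}(A)\times\mathrm{Aut}(B)$, and include this average in $\pE$. This changes neither $\gamma_t$ nor $\theta_i$, and \eqref{eq:pos} still applies to the forms \eqref{eq:sub}. By transitivity we now have
\begin{equation}\label{eq:uniform}
\pE\sum_bS_i(a,b)=\frac{\theta_i}{|A|},\qquad \pE\sum_aS_i(a,b)=\frac{\theta_i}{|B|}.
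\end{equation}

Take singular value decompositions $M_A=\sum_j\lambda_j(A)\,u^1_j\otimes u^2_j$ and $M_B=\sum_l\lambda_l(B)\,v^1_l\otimes v^2_l$ with respect to orthonormal bases of $L^2(A^t)$ and $L^2(B^t)$. Define polynomials of degree $t$ by
\[
T_i(\ba,\bb):=\prod_{s\in\ZZ_t}S_i(a_s,b_s),\qquad \zeta^i_{jl}:=\sum_{\ba,\bb}u^i_j(\ba)\,v^i_l(\bb)\,T_i(\ba,\bb).
\]
Expanding the trace gives
\[
\gamma_t=\sum_{j,l}\lambda_j(A)\lambda_l(B)\,\pE[\zeta^1_{jl}\zeta^2_{jl}]\le\sum_{j,l}\lambda_j(A)\lambda_l(B)\,Q_{jl},\qquad Q_{jl}:=\tfrac12\pE\big[(\zeta^1_{jl})^2+(\zeta^2_{jl})^2\big]\ge0 .
\]
We claim that the row and column sums of $Q$ are at most $\theta$. Drop the index $i$. By Parseval's identity,
\begin{align*}
\sum_l\pE[\zeta_{jl}^2]&=|B|^t\sum_{\ba,\ba',\bb}u_j(\ba)u_j(\ba')\,\pE[T(\ba,\bb)T(\ba',\bb)]\\
&\le|B|^t\sum_{\ba,\bb}u_j(\ba)^2\,\pE\Big[T(\ba,\bb)\sum_{\ba'}T(\ba',\bb)\Big]
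\le\sum_{\ba}u_j(\ba)^2\,\pE\sum_{\bb}T(\ba,\bb)\le\theta .
\end{align*}
The first inequality holds because the numbers $\pE[T(\ba,\bb)T(\ba',\bb)]$ are non-negative and symmetric in $\ba,\ba'$. For the second, $\sum_{\ba'}T(\ba',\bb)$ is a product of $t$ column sums of $S$, and we replace these by $1/|B|$ one at a time using \eqref{eq:sub}. For the third, we replace $t-1$ row sums of $S$ by $1/|A|$ and apply \eqref{eq:uniform} to the remaining one. The sums over $j$ are bounded in the same way.

Thus $Q/\theta$ is doubly substochastic. After padding it to a square matrix, it is dominated entrywise by a convex combination of permutation matrices. The rearrangement inequality finishes the proof.
\end{proof}

\section{Graphs that Separate Consecutive Levels}\label{sec:graphs}

Call $\bP\in\Pi_r(A,B)$ {\em faithful} if, almost surely, $k_A(a_1,a_2)=k_B(b_1,b_2)$, and $a_1=a_2$ exactly when $b_1=b_2$.

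\begin{theorem}\label{thm:jump}
Let $t\ge2$ and $\eta>0$. There are vertex-transitive graphs $A,B$ of the same order such that
\begin{enumerate}
\item $\Pi_{t-1}(A,B)$ contains a faithful pseudo-coupling, and
\item $\ov_t(A,B)^{1/(4t-4)}\le\eta$.
\end{enumerate}
In particular, under every $\bP\in\Pi_t(A,B)$ the probability that $k_A(a_1,a_2)\ne k_B(b_1,b_2)$ is within $\eta/2$ of $1/2$.
\end{theorem}

We first construct two graphs that are equivalent at level $t-1$ and have different entropies $H_t$. Taking powers then makes the overlap small.

{\bf The torus.} Put $n:=12t$. Let $(V,E)$ be the graph with
\[
V:=\{(i,\tau)\in\ZZ_{2t}\times\ZZ_{2n}: i\equiv\tau \bmod 2\},
\]
in which $v=(i,\tau)$ has the four neighbours $N(v)=\{(i\pm1,\tau\pm1)\}$. It has $24t^2$ vertices, and it is vertex-transitive and $2$-connected. We call $i$ the {\em column} of $v$ and $\tau$ its {\em layer}. The edges between columns $i$ and $i+1$ form a cycle $Z_i$ of length $2n$, which we call a {\em zigzag}. The edges between layers $\tau$ and $\tau+1$ form a cycle $O_\tau$ of length $2t$, which we call a {\em ring}. The $2t$ zigzags partition $E$. The $t$ zigzags of even index partition $V$, and so do the $n$ rings of even index.

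For $U\subset V$, the {\em cut} $\partial U$ is the set of edges with exactly one end in $U$. The map $\partial$ is additive, and its kernel is $\{\emptyset,V\}$.

\begin{lemma}\label{lem:cut}
If some zigzag has at most one vertex in $U$, then $|U|\le t\,|\partial U|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Every ring shares two vertices with that zigzag, so no ring lies inside $U$. A ring that meets $U$ therefore contains at least two edges of $\partial U$. Hence $U$ is covered by at most $|\partial U|/2$ rings of even index.
\end{proof}

{\bf The graphs.} For $\kappa\in\{\pm1\}^V$, define a graph $G_\kappa$ by
\[
G_\kappa:=\{(v,\xi)\in V\times\{\pm1\}^V:\ \xi_{N(v)}=\kappa_v\},\qquad k\big((v,\xi),(v',\xi')\big):=\xi_{v'}\,\xi'_v .
\]
The points with first entry $v$ form the {\em fibre} over $v$. Let $G_+$ correspond to $\kappa\equiv1$, and let $G_-$ correspond to a vector $\kappa$ with a single entry $-1$.

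Let $\overline E\supset E$ be the set of all unordered pairs $uv$ of elements of $V$, including loops. A vector $\sigma\in\{\pm1\}^{\overline E}$ acts by $\sigma\cdot(v,\xi):=(v,(\sigma_{uv}\xi_u)_u)$. This is an isomorphism from $G_\kappa$ to $G_{\kappa'}$, where $\kappa'_v=\kappa_v\,\sigma_{\partial\{v\}}$. Since the torus is connected, any two vectors $\kappa,\kappa'$ with $\kappa_V=\kappa'_V$ are related in this way. Every translation of the torus therefore lifts to an automorphism of $G_\kappa$. The torus stays connected when a vertex $v$ is deleted, so any choice of the signs $(\sigma_{uv})_u$ with $\sigma_{\partial\{v\}}=1$ extends to a vector $\sigma$ with $\kappa'=\kappa$. These automorphisms are transitive on the fibre over $v$. Hence $G_+$ and $G_-$ are vertex-transitive.

\begin{lemma}\label{lem:faithful}
The set $\Pi_{t-1}(G_+,G_-)$ contains a faithful pseudo-coupling.
\end{lemma}

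\begin{proof}[Proof of Lemma \ref{lem:faithful}]
Put $r=t-1$, and let $\kappa$ be the vector defining $G_-$. Call $S\subset E$ {\em narrow} if it has a vertex cover of size at most $2r$. Suppose that $S=\partial U$ is narrow. One of the $t$ disjoint zigzags contains at most one vertex of the cover. Its other vertices are joined by edges outside $S$, so they all lie on the same side of the cut. After replacing $U$ by its complement if necessary, Lemma \ref{lem:cut} gives $|U|\le8rt<|V|/3$. For this choice of $U$ put $\psi(S):=\kappa_U$. Put $\psi(S):=0$ if $S$ is narrow and is not a cut. Three sets of size less than $|V|/3$ cannot sum to $V$, and so
\begin{equation}\label{eq:mult}
\psi(S+S')=\psi(S)\psi(S')\qquad\text{if $S$, $S'$ and $S+S'$ are narrow cuts.}
\end{equation}

Let $\sigma$ range over $\{\pm1\}^E$, extended by $1$ to $\overline E$. We regard $\psi$ as a linear functional by setting $\psi(\sigma_S):=\psi(S)$ for narrow $S$. For $z=(a,b)\in G_+\times G_-$, let $I_z(\sigma)$ be the indicator of $\sigma\cdot a=b$. It vanishes unless $a$ and $b$ lie over the same vertex $v$, and it depends only on the four edges at $v$. Define
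\[
\bP(z_1,\dots,z_{2r}):=|G_+|^{-2r}\,\psi(I_{z_1}\cdots I_{z_{2r}}).
\]
This expression is symmetric in $z_1,\dots,z_{2r}$.

[Non-negativity, (Mar) and faithfulness]: Let $W\subset V$ have at most $2r$ elements, and let $E(W)$ be the set of edges meeting $W$. The cuts contained in $E(W)$ form a group, on which $\psi$ is a character by \eqref{eq:mult}. On functions of $\sigma|_{E(W)}$, the functional $\psi$ is therefore the average over the non-empty set
\[
\Sigma_W:=\{\sigma\in\{\pm1\}^{E(W)}:\ \sigma_S=\psi(S)\text{ for all cuts }S\subset E(W)\}.
\]
Hence $\bP\ge0$. If $\sigma\in\Sigma_W$ and $v\in W$, then $\sigma_{\partial\{v\}}=\kappa_v$. So $\sigma$ maps the fibre of $G_+$ over $v$ bijectively onto that of $G_-$. This gives (Mar) and total mass one. The action of $\sigma$ preserves $k$ and equality, so $\bP$ is faithful.

[(PSD+)]: Fix $z_{2s+1},\dots,z_{2r}$, and let $J$ be the product of their indicators. We may assume $J\ne0$. If $W$ is the set of underlying vertices, then $J$ is the indicator of a single assignment $\sigma^0$ on $E(W)$; that is,
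\[
J=2^{-|E(W)|}\sum_{D\subset E(W)}\sigma^0_D\,\sigma_D .
\]
It suffices to show that the matrix $\Gamma(S,S'):=\psi(\sigma_S\sigma_{S'}J)$ is positive semidefinite, where $S,S'$ range over edge sets covered by at most $s$ vertices. All the sets $S+S'+D$ are narrow. Write $S\approx S'$ if $S+S'+D$ is a cut for some $D\subset E(W)$. This is an equivalence relation, and $\Gamma$ vanishes between different classes. Within a class, \eqref{eq:mult} gives
\[
\Gamma(S,S')=\psi(J)\,\sigma^0_D\,\psi(S+S'+D)
\]
for any such $D$. If $\psi(J)=0$, then $\Gamma=0$. Otherwise $\psi(J)>0$, and \eqref{eq:mult} gives $\psi(J)\Gamma(S,S')=\Gamma(S,S_0)\Gamma(S_0,S')$ for a fixed member $S_0$ of the class. Each diagonal block is thus positive semidefinite of rank one.
\end{proof}

\begin{lemma}\label{lem:entropy}
One has $H_t(G_+)<H_t(G_-)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
We write the transfer matrix in a Fourier basis, and we find all the blocks that depend on $\kappa$.

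{\em Step 1 (Fourier expansion):} On the fibre over $v$ one has $\xi_{I+N(v)}=\kappa_v\xi_I$ for all $I\subset V$. Choose a representative of each class $\{I,I+N(v)\}$, independently of $\kappa$. The functions equal to $|V|^{1/2}\xi_I$ on one fibre and to zero elsewhere, with $I$ a representative, form an orthonormal basis of $L^2(G_\kappa)$.

A {\em word} is an arbitrary sequence $w=(w_i)_{i\in\ZZ_{2t}}$ in $V$. Put $I_i(w):=\{w_{i-1}\}+\{w_{i+1}\}$. Interlace the two arguments of the transfer matrix, so that the first occupies the even positions. At the points $(w_i,\xi^i)$, $i\in\ZZ_{2t}$, its kernel equals $\prod_i\xi^i_{I_i(w)}$. So $w$ contributes $\pm|V|^{-t}$ to a single matrix entry. The row of this entry is the list of the vertices $w_i$ and the classes of $I_i(w)$ for even $i$. The column is the same list for odd $i$. The sign is the product of $\kappa_{w_i}$ over those $i$ for which $I_i(w)$ is not a representative.

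In other words, $|V|^tM_{G_\kappa}$ is the signed biadjacency matrix of a bipartite multigraph $\cH$ whose edges are the words. Only the signs depend on $\kappa$, and for $G_+$ they are all positive. From now on we use the signs of $G_-$. Call a component of $\cH$ {\em unbalanced} if it contains a closed walk whose signs multiply to $-1$. On every other component the signs can be removed by negating basis vectors. Those components contribute the same singular values to $G_+$ and $G_-$.

{\em Step 2 (Negative closed walks sweep the torus):} Let $[w]\subset\overline E$ be the sum modulo two of the $2t$ pairs $w_iw_{i+1}$. Suppose that $w$ and $w'$ share a vertex of $\cH$, say their row. Let $U$ be the sum of the sets $\{w_i\}$ over the even $i$ with $I_i(w)\ne I_i(w')$. Then $|U|\le t$ and $[w]+[w']=\partial U$. The even positions contribute the factor $\kappa_U$ to the product of the two signs.

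Now follow a closed walk in $\cH$ with successive edges $w^0,w^1,\dots,w^m=w^0$, and let $U_j$ be the sum of the first $j$ of these sets. Then $\partial U_j=[w^0]+[w^j]$, so $U_m\in\{\emptyset,V\}$. The sign of the walk is $\kappa_{U_m}$. It is negative exactly when $U_m=V$.

Every edge $w^0$ of an unbalanced component lies on a negative closed walk. Along that walk, choose $j$ such that both $U:=U_j$ and its complement have at least $12t^2-t$ elements. This number exceeds $4t^2$, while $|\partial U|\le4t$. By Lemma \ref{lem:cut}, every zigzag meets both $U$ and its complement, and so contains at least two edges of $\partial U$. Therefore each contains exactly two, $|\partial U|=4t$, and $\partial U$ is the disjoint union of $[w^0]$ and $[w^j]$. In particular, $w^0$ is a closed walk in the torus along $2t$ distinct edges of $\partial U$.

At most $2t$ rings of even index meet both sides of the cut, and they cover at most $4t^2$ vertices. So some ring lies inside $U$ and some ring lies outside $U$. Deleting the edges of these two rings splits the torus into two bands. Each zigzag passes from $U$ to its complement within each band, so it has exactly one edge of $\partial U$ in each band. The walk $w^0$ stays in one band. It therefore uses exactly one edge of every zigzag. We conclude that every word $w$ in an unbalanced component winds once around the torus: for some $i_0$ and a fixed choice of sign, $w_i$ lies in column $i_0\pm i$ for all $i$.

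{\em Step 3 (The unbalanced components):} Let $w,w'$ be words in an unbalanced component $\cK$ that share their row; the case of a shared column is the same. If $t\ge3$, the even positions determine the direction of winding. If $t=2$, we make the directions agree by exchanging $w'_1$ and $w'_3$ if necessary, which does not change the row. At an even position $i$, the set $I_i(w')$ is either $I_i(w)$ or its complement in $N(w_i)$. So the two words agree at both of the positions $i\pm1$, or at neither. Going around the cycle, they agree at all odd positions or at none.

In the first case they trace the same cycle of the torus, and $U=\emptyset$. In the second case, consecutive even vertices have two common neighbours in the column between them, and so lie in the same layer. The even vertices then form a whole layer, this layer is $U$, and $w'$ is the mirror image of $w$ in it.

Suppose that some $w\in\cK$ does not trace a ring. Then at most one of its two parity classes forms a layer, and the same holds for its mirror image in that layer. Every $U_j$ along a walk from $w$ is then empty or equal to that layer. This contradicts the existence of a negative closed walk. Hence every word in $\cK$ traces a ring.

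A word tracing $O_\tau$ has mirror images tracing $O_{\tau-1}$ and $O_{\tau+1}$. Running through all $2n$ rings uses each layer once, and so gives a negative closed walk. Thus unbalanced components exist, and for $t\ge3$ each is a negative cycle of length $2n$. Up to signs of basis vectors, the corresponding block of $|V|^tM_{G_\pm}$ is $\mathrm{Id}+C_\pm$. Here $C_+$ is the cyclic shift of $\RR^n$, and $C_-$ is that shift with one entry negated. For $t=2$, the two orders of each layer give identical rows or columns. The block is then tensored with the all-ones $2\times2$ matrix, which just doubles its non-zero singular values.

{\em Step 4 (Comparison):} Let $K_\pm:=(\mathrm{Id}+C_\pm)^\top(\mathrm{Id}+C_\pm)$. Its eigenvalues are $2+\zeta+\zeta^{-1}$ with $\zeta^n=\pm1$, and its trace is $2n$. For $s>0$ write $s+2=u+u^{-1}$ with $u>1$. As $n$ is even, $\det(s+K_\pm)=u^n+u^{-n}\mp2$. For $\lambda\ge0$ and $R\to\infty$,
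\[
\int_0^R\log(s+\lambda)\,ds=R\log R-R+\lambda(1+\log R)-\lambda\log\lambda+o(1).
\]
Since $K_+$ and $K_-$ have the same size and trace, this yields
\[
\tr(K_+\log K_+)-\tr(K_-\log K_-)=\int_0^\infty\log\frac{\det(s+K_-)}{\det(s+K_+)}\,ds>0 .
\]
The inequality survives multiplication of both matrices by a common positive constant, again because the traces agree. Each unbalanced component therefore contributes strictly less entropy to $G_+$ than to $G_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Let $A=G_+^N$ and $B=G_-^N$, with the product kernels $k^{\otimes N}$. These graphs are vertex-transitive and have the same order. The first assertion follows from Lemmas \ref{lem:faithful} and \ref{lem:closure}.

The transfer matrices are tensor powers as well. Choose $h$ with $H_t(G_+)<h<H_t(G_-)$. The law of large numbers, applied to the product distributions $(\lambda_j(A)^2)_j$ and $(\lambda_j(B)^2)_j$, gives
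\[
\sum_{j>e^{Nh}}\lambda_j(A)^2\to0\qquad\text{and}\qquad\sum_{j\le e^{Nh}}\lambda_j(B)^2\to0\qquad\text{as }N\to\infty .
\]
By Cauchy-Schwarz on each of the two ranges, $\ov_t(A,B)\to0$. The last assertion is Proposition \ref{prop:spectral} with both blocks consisting of all the singletons.
\end{proof}

\section{Prescribing the Curve}\label{sec:assembly}

We now prove Theorem \ref{thm:main}. The idea is to place both graphs of the $t$-th pair in both spaces, and to perturb the distances slightly so that it pays to exchange the two graphs. Below level $t$ the exchange is free. From level $t$ onwards, we show that exchanging any amount of mass costs more than it saves. The price of the perturbation is then paid in full, and this makes the values exact.

\subsection{The construction}

We may assume $q=1$: replacing a metric $d$ by the metric $d^{1/q}$ converts an example for $(p,1)$ into one for $(p,q)$. We may also assume $\alpha>0$. Put $\alpha_0:=0$ and $\delta_t:=(\alpha_t^p-\alpha_{t-1}^p)/\alpha^p$, so that $\sum_t\delta_t=1$.

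{\bf Scales and masses.} Choose $1=t_0<t_1<\cdots$ with $\sum_{t\ge t_j}\delta_t\le2^{-j}10^{-jp}$. Put $c_t:=10^{-j}$ for $t_j\le t<t_{j+1}$. Then $\Lambda:=\sum_t\delta_tc_t^{-p}$ lies in $[1,2]$. Define
\[
m_t:=\frac{\delta_t\,c_t^{-p}}{4\Lambda},\qquad \beta:=\frac34,\qquad \varepsilon:=\frac1{200},
\]
so that $\sum_tm_t=1-\beta$. From now on $t$ runs only over the indices with $\delta_t>0$. Choose disjoint finite sets of {\em labels} $J_t$, large enough that the numbers $m_t/|J_t|$ decrease by a factor of at least $7$ from each index to the next.

{\bf The points.} For $t\ge2$, let $A_t,B_t$ be given by Theorem \ref{thm:jump} with $\eta=1/2$. Let $A_1$ be a single vertex, and let $B_1=\emptyset$. On $\Omega_t:=A_t\sqcup B_t$, let $g_t$ be the kernel that equals $k_{A_t}$ on $A_t\times A_t$, equals $k_{B_t}$ on $B_t\times B_t$, and vanishes elsewhere. The {\em left points} and the {\em right points} are the elements of
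\[
L:=\{*\}\sqcup\bigsqcup_tL_t,\quad\text{where } L_t:=J_t\times\Omega_t,\qquad\text{and}\qquad R:=\prod_t\big(\{\pm1\}^{J_t}\times\Omega_t\big).
\]
The point $*$ is a limit point of mass zero, and we omit it if there are finitely many indices. Let $\cX=\cY=L\sqcup R$. Let $\mu=\nu$ be uniform of mass $m_t$ on $L_t$, and let it be $\beta$ times the uniform product measure on $R$.

{\bf The metrics.} Distinct points of $L_t$ and $L_s$ are at distance $11\max(c_t,c_s)$, and the points of $L_t$ are at distance $11c_t$ from $*$. Distinct right points are at distance $11c_t$, where $t$ is the first index at which they differ. These distances are the same in both spaces. For $x=(l,\omega)\in L_t$ and $x'=(\xi_s,\omega_s)_s\in R$, put
\[
h(x,x'):=\xi_t(l),\qquad g(x,x'):=g_t(\omega,\omega_t),\qquad \chi(x):=1_{\{\omega\in A_t\}},
\]
and
\begin{align*}
d_{\cX}(x,x')&:=12+c_t\big(6+3h(x,x')+g(x,x')+\varepsilon\,\chi(x)\big),\\
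d_{\cY}(x,x')&:=12+c_t\big(6+3h(x,x')+g(x,x')+\varepsilon\,(1-\chi(x))\big).
\end{align*}
The point $*$ is at distance $12$ from every right point.

The expressions multiplying $c_t$ lie in $[2,11]$. The distances within $L$ and within $R$ are ultrametrics bounded by $11$. Moving one end of a left-right pair changes their distance by at most the distance moved. Hence $d_{\cX}$ and $d_{\cY}$ are metrics, with diameter at most $23$. They are compact because $c_t\to0$.

\begin{proposition}\label{prop:value}
For every $r\ge1$,
\begin{equation}\label{eq:value}
\gw^{(r)}_{p,1}(\bbX,\bbY)^p=2\beta\sum_{t\le r}m_t(\varepsilon c_t)^p=\frac{3\varepsilon^p}{8\Lambda}\cdot\frac{\alpha_r^p}{\alpha^p}.
\end{equation}
\end{proposition}

The second equality follows from the definitions. We prove the first as two inequalities.

\subsection{The upper bound}

Let $t>r$. Theorem \ref{thm:jump} provides faithful elements of $\Pi_r(A_t,B_t)$ and $\Pi_r(B_t,A_t)$. Take their product with the diagonal coupling of a fair coin, and let the coin select the first or the second factor. By Lemma \ref{lem:closure}, this gives a pseudo-coupling of $\Omega_t$ with itself. It exchanges $A_t$ and $B_t$, and it preserves $g_t$ and equality.

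A point with law $\mu$ is a function of the following independent data: a selector in $\{R\}\sqcup\bigsqcup_tJ_t$, and uniform elements $\xi_t\in\{\pm1\}^{J_t}$ and $\omega_t\in\Omega_t$ for all $t$. The point is $(l,\omega_t)$ if the selector is $l\in J_t$, and it is $(\xi_t,\omega_t)_t$ if the selector is $R$. Use the above pseudo-coupling for each $\omega_t$ with $t>r$, and the diagonal coupling for all the other data. By Lemma \ref{lem:closure}, we obtain an element of $\Pi_r(\mu,\nu)$. It preserves all distances except those between $R$ and $L_t$ with $t\le r$, which change by exactly $\varepsilon c_t$. Its cost is the middle expression in \eqref{eq:value}.

\subsection{The lower bound}

Fix $\bP\in\Pi_r(\mu,\nu)$, and write $(x,y)$ and $(x',y')$ for its first two entries. We treat one scale at a time. Fix $j$, write $\bar c=10^{-j}$, and let $I$ be the finite set of indices with $c_t=\bar c$. Put $L_I:=\bigcup_{t\in I}L_t$ and $m_I:=\sum_{t\in I}m_t$.

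For $t\in I$, the event $\cF_t:=\{x\in L_t,\ x'\in R\}$ has probability $\beta m_t$. On this event, we say that there is a {\em match} if
\[
y\in L_I,\qquad y'\in R,\qquad h(y,y')=h(x,x'),\qquad g(y,y')=g(x,x').
\]
We track three kinds of defect:
\[
e_t:=\bP(\cF_t,\ \text{no match}),\qquad \ell_t:=\bP(x\in L_t,\ y\notin L_t),\qquad f_t:=\bP(x,y\in L_t,\ \chi(x)\ne\chi(y)).
\]
Let $e:=\sum_{t\in I}e_t$ and $\ell:=\sum_{t\in I}\ell_t$. The next two lemmas bound the last two defects linearly in terms of the first, with constants that do not depend on $|I|$. They involve only the points of $L_I$ and the coordinates of $R$ indexed by $I$. In their proofs we therefore push $\bP$ forward to a finite quotient, and use its Riesz functional.

\begin{lemma}\label{lem:labels}
One has $\beta\ell\le6e$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:labels}]
Let $\Sigma$ be the integral of $h(x,x')h(y,y')$ over the event $\{x,y\in L_I,\ x',y'\in R\}$. The integrand is $1$ on a match, so $\Sigma\ge\beta m_I-2e$.

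For $t\in I$ and $l\in J_t$, the set $X_l:=\{l\}\times\Omega_t$ has mass $w_l:=m_t/|J_t|$. Let $h_l$ be the function $\xi_t(l)$ on $R$. For two labels $l,k$ define the linear forms
\[
U_{lk}:=\pi(X_l\times X_k),\qquad V_{lk}:=\sum_{x',y'\in R}h_l(x')h_k(y')\,\pi_{(x',y')},
\]
and put $u_{lk}:=\pE[U_{lk}]$ and $v_{lk}:=\beta^{-2}\,\pE[V_{lk}^2]$. Then $\Sigma=\sum_{l,k}\pE[U_{lk}V_{lk}]$. By \eqref{eq:pos} we have $\pE[U_{lk}^2]\le\min(w_l,w_k)\,u_{lk}$.

The matrix $(v_{lk})$ is doubly substochastic. To see this, fix $l$ and put $\zeta(y'):=\sum_{x'\in R}h_l(x')\pi_{(x',y')}$, so that $\pE[\zeta(y')^2]\le\nu(y')^2$. The functions $h_k/\sqrt\beta$ are orthonormal in $L^2(R,\nu)$. By Bessel's inequality, the quadratic form
\[
\beta\sum_{y'\in R}\frac{\zeta(y')^2}{\nu(y')}-\sum_kV_{lk}^2
\]
is non-negative for all real values of $\pi$, and so it is a sum of squares. Applying $\pE$ gives $\sum_kv_{lk}\le1$. The sums over $l$ are bounded in the same way.

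Let $\bar w_{lk}:=(w_l+w_k)/2$. It follows that $\sum_{l,k}\bar w_{lk}v_{lk}\le m_I$. If $l$ and $k$ lie in different sets $J_t$, then $\min(w_l,w_k)\le\bar w_{lk}/4$ by the choice of these sets. Hence
\[
\pE[U_{lk}V_{lk}]\le\beta\sqrt{\min(w_l,w_k)\,u_{lk}v_{lk}}\le
\begin{cases}
\frac\beta2\,(u_{lk}+\bar w_{lk}v_{lk})&\text{if $l,k$ lie in the same $J_t$,}\\[2pt]
\frac\beta2\,(\frac14u_{lk}+\bar w_{lk}v_{lk})&\text{otherwise.}
\end{cases}
\]
The $u_{lk}$ of the first kind sum to $m_I-\ell$, and those of the second kind sum to at most $\ell$. Therefore $\Sigma\le\beta m_I-\frac38\beta\ell$. Comparing the two bounds on $\Sigma$ gives $\beta\ell\le16e/3$.
\end{proof}

\begin{lemma}\label{lem:exchange}
If $t\in I$ and $t\le r$, then $\beta f_t\le20e_t+4\beta\ell_t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
Since $f_1=0$, assume $t\ge2$. We apply Proposition \ref{prop:spectral} to the marginal of $\bP$ of level $t$ and to two $(A_t,B_t)$-blocks. The first partitions $L_t$ according to the coordinate $\omega$, and has mass $m_t/2$. The second partitions $R$ according to the coordinate $\omega_t$, and has mass $\beta/2$. Say that a point of $L_t$ or $R$ has type $A$ or type $B$ according as this coordinate lies in $A_t$ or in $B_t$. Put $b:=\beta m_t/4$. By (Mar), the events
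\begin{align*}
\cG_1&:=\cF_t\cap\{x,x'\text{ have type }A,\ \ y\in L_t\text{ has type }B\},\\
\cG_2&:=\cF_t\cap\{x,x'\text{ have type }A,\ \ y'\in R\text{ has type }B\}
\end{align*}
have probabilities $b\theta_1$ and $b\theta_2$. The number $b\rho$ is the integral of $g(x,x')g(y,y')$ over $\cG_1\cap\cG_2$.

A match on $\cG_1$ forces $g(y,y')=g(x,x')\ne0$. Then $\cG_2$ occurs and the integrand equals $1$. Thus $b\rho\ge b\theta_1-2e_t$. Similarly, a match on $\cG_2$ with $y\in L_t$ forces $\cG_1$, so $b\theta_2\le b\theta_1+e_t+\beta\ell_t$. Proposition \ref{prop:spectral} gives $\rho\le\frac12\max(\theta_1,\theta_2)$, and hence
\[
b\theta_1-2e_t\le\tfrac12(b\theta_1+e_t+\beta\ell_t),\qquad\text{that is,}\qquad b\theta_1\le5e_t+\beta\ell_t .
\]
The pairs $x,y\in L_t$ with $x$ of type $A$ and $y$ of type $B$ contribute $2b\theta_1$ to $\beta f_t$. The same argument with $A_t$ and $B_t$ interchanged bounds the remaining contribution.
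\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
It remains to prove the lower bound. We estimate the cost on $\bigcup_{t\in I}\cF_t$. Write $\Delta:=|d_{\cX}(x,x')-d_{\cY}(y,y')|$.

[No match]: We claim that $\Delta\ge\bar c/2$, unless $y\in R$ and $y'\in L$. Note that $d_{\cX}(x,x')-12\in[2\bar c,11\bar c]$. If $y,y'$ are both left or both right points, then $d_{\cY}(y,y')\le11$. If $y\in L\setminus L_I$ and $y'\in R$, then $d_{\cY}(y,y')-12$ is at most $1.1\bar c$ or at least $20\bar c$. If $y\in L_I$ and $y'\in R$, then the two integers $3h+g$ differ, and $\Delta\ge(1-\varepsilon)\bar c$. This proves the claim.

Let $o:=\bP(x\in L_I,\ y\in R)$. By (Mar), the exceptional case has probability at most $o/4$. The event $\{x\in L_I,\ y,x',y'\in R\}$ has probability at least $o/2$; it is not a match and it is not exceptional. So the exceptional case has probability at most $e/3$. The outcomes without a match therefore cost at least $\frac23e\,(\bar c/2)^p$.

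[Match]: A match on $\cF_t$ with $y\in L_t$ and $\chi(y)=\chi(x)$ has $\Delta=\varepsilon\bar c$. This event has probability at least $\beta m_t-e_t-\beta\ell_t-\beta f_t$. By Lemmas \ref{lem:labels} and \ref{lem:exchange},
\[
\sum_{t\in I,\ t\le r}(e_t+\beta\ell_t+\beta f_t)\le21e+5\beta\ell\le51e .
\]

Adding the two cases, the cost on $\bigcup_{t\in I}\cF_t$ is at least
\[
\frac23\,e\,\Big(\frac{\bar c}2\Big)^p+(\varepsilon\bar c)^p\Big(\beta\sum_{t\in I,\ t\le r}m_t-51e\Big)\ \ge\ \beta\sum_{t\in I,\ t\le r}m_t(\varepsilon c_t)^p,
\]
because $\frac23\cdot100^p\ge51$. We sum over the scales. By (Sym), the event $\{x\in R,\ x'\in L\}$ contributes the same amount again. This proves \eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiply both metrics by $\alpha\,\varepsilon^{-1}(8\Lambda/3)^{1/p}$. By Proposition \ref{prop:value}, the $r$-th value becomes $\alpha_r$. The GW distance is at least $\alpha_r$ for every $r$, and the diagonal coupling shows that it is at most $\alpha$. The diameters are at most $23\cdot200\cdot\frac{16}3\,\alpha<25000\,\alpha$. If the sequence is eventually constant, then only finitely many $\delta_t$ are positive, and the spaces are finite.
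\end{proof}

\section{Concluding Remarks}

We have shown that, apart from non-negativity, monotonicity and convergence are the only constraints on the values of the hierarchy of \cite{TNS25b}. No rule that looks only at finitely many of these values can tell that the limit has been reached, and any rate of convergence needs hypotheses beyond compactness. The proof also describes something that (PSD+) contributes: at level $t$, it bounds the correlation of two kernels by the overlap of their transfer matrices of width $t$. That overlap can collapse from one width to the next.

\subsection{Future directions}

{\bf The size of a jump.} The graphs in Theorem \ref{thm:jump} are very large, because the entropy gap in Lemma \ref{lem:entropy} is small. In view of \cite{PV26}, it is natural to ask whether $e^{O(t)}$ vertices suffice for a jump of constant height between levels $t-1$ and $t$.

{\bf Restricted geometry.} Our spaces are totally disconnected, and we have no control of their dimension. Theorem \ref{thm:main} says nothing about measures on a fixed Euclidean space or on a Riemannian manifold. Which convergence curves occur there? In particular, can they have arbitrarily long plateaus below the limit?

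\begin{thebibliography}{OWWZ14}

\bibitem[BBPS96]{BBPS96}
C.~H. Bennett, H.~J. Bernstein, S.~Popescu, and B.~Schumacher.
Concentrating partial entanglement by local operations.
{\em Physical Review A}, 53, 1996.

\bibitem[Ber38]{Ber38}
S.~N. Bernstein.
Sur le probl\`eme inverse de la th\'eorie de la meilleure approximation des fonctions continues.
{\em Comptes Rendus de l'Acad\'emie des Sciences}, 206, 1938.

\bibitem[CFI92]{CFI92}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
{\em Combinatorica}, 12, 1992.

\bibitem[CNKS24]{CNKS24}
J.~Chen, B.~T. Nguyen, S.~H. Koh, and Y.~S. Soh.
Semidefinite relaxations of the Gromov-Wasserstein distance.
In {\em Advances in Neural Information Processing Systems}, 2024.

\bibitem[DGNN26]{DGNN26}
A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y.
Robust graph isomorphism, quadratic assignment and VC dimension.
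arXiv:2604.12584, 2026.

\bibitem[FBR87]{FBR87}
G.~Finke, R.~E. Burkard, and F.~Rendl.
Quadratic assignment problems.
{\em Annals of Discrete Mathematics}, 31, 1987.

\bibitem[GPS96]{GPS96}
A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}.
Any nonincreasing convergence curve is possible for GMRES.
{\em SIAM Journal on Matrix Analysis and Applications}, 17, 1996.

\bibitem[Gri01]{Gri01}
D.~Grigoriev.
Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.
{\em Theoretical Computer Science}, 259, 2001.

\bibitem[HLM24]{HLM24}
D.~Henrion, A.~Le~Franc, and V.~Magron.
Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem.
arXiv:2403.08329, 2024.

\bibitem[HW53]{HW53}
A.~J. Hoffman and H.~W. Wielandt.
The variation of the spectrum of a normal matrix.
{\em Duke Mathematical Journal}, 20, 1953.

\bibitem[LS24]{LS24}
M.~Laurent and L.~Slot.
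An overview of convergence rates for sum of squares hierarchies in polynomial optimization.
arXiv:2408.04417, 2024.

\bibitem[M\'em11]{Mem11}
F.~M\'emoli.
Gromov-Wasserstein distances and the metric approach to object matching.
{\em Foundations of Computational Mathematics}, 11, 2011.

\bibitem[MRV24]{MRV24}
L.~Man\v{c}inska, D.~E. Roberson, and A.~Varvitsiotis.
Graph isomorphism: physical resources, optimization models, and algebraic characterizations.
{\em Mathematical Programming}, 205, 2024.

\bibitem[OWWZ14]{OWWZ14}
R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou.
Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs.
arXiv:1401.2436, 2014.

\bibitem[PV26]{PV26}
O.~Pikhurko and O.~Verbitsky.
Edit distance and domination within Weisfeiler-Leman classes.
arXiv:2612.11574, 2026.

\bibitem[RS24]{RS24}
D.~E. Roberson and T.~Seppelt.
Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability.
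{\em TheoretiCS}, 3, 2024. arXiv:2302.10538.

\bibitem[Sch08]{Sch08}
G.~Schoenebeck.
Linear level Lasserre lower bounds for certain $k$-CSPs.
In {\em IEEE Symposium on Foundations of Computer Science}, 2008.

\bibitem[SSC14]{SSC14}
A.~Snook, G.~Schoenebeck, and P.~Codenotti.
Graph isomorphism and the Lasserre hierarchy.
arXiv:1401.0758, 2014.

\bibitem[Stu23]{Stu23}
K.-T. Sturm.
The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces.
{\em Memoirs of the American Mathematical Society}, 290, 2023.

\bibitem[TNS25a]{TNS25a}
H.~A. Tran, B.~T. Nguyen, and Y.~S. Soh.
Sum-of-squares hierarchy for the Gromov Wasserstein problem.
arXiv preprint, 2025.

\bibitem[TNS25b]{TNS25b}
H.~A. Tran, B.~T. Nguyen, and Y.~S. Soh.
Moment sum-of-squares hierarchy for Gromov Wasserstein: continuous extensions and sample complexity.
arXiv preprint, April 2025.

\end{thebibliography}

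\end{document}
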